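\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defi}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\fM}{\mathfrak{M}_0}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bd}[1]{\boldsymbol{#1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vt}{\vartheta}
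\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf Noncolliding continuous-time random walks\\
from arbitrary configurations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Esaki proved that noncolliding continuous-time random walks on $\Z$ are
determinantal when they start from a finite set or from an equidistant
configuration. We construct the system from every subset of $\Z$, supplemented
by a real parameter that records the force exerted by particles at infinity.
It is the unique solution of a martingale problem up to an explicit
deterministic explosion time, which is finite exactly when the configuration
differs from a half-line by a set with convergent reciprocal sum. Up to this
time the process is Markov, is determinantal with an explicit kernel, and is a
limit of finite systems in path space. If the initial configuration has the
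same asymptotic density $\rho\in(0,1)$ on both half-lines, the process lives
forever and relaxes to the discrete sine process of density $\rho$.
\end{abstract}

\section{Introduction}

Conditioning independent particles never to meet creates a repulsion among
them. In many cases the resulting system is determinantal, that is, its
space-time correlation functions are minors of one kernel. The basic example is
Dyson's Brownian motion with $\beta=2$. The repulsion has long range, so the
passage to infinitely many particles is delicate. Katori and Tanemura
\cite{KT10} carried it out for a class of initial configurations by means of
entire functions. Assiotis and Li \cite{AL26a} recently enlarged the initial
data by parameters at infinity, and obtained a determinantal process for all
such data up to a horizon fixed by a Gaussian factor of the entire function.
They prove convergence in path space, the Markov property and relaxation under
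further hypotheses on the configuration.

On the lattice, the noncolliding system of $N$ continuous-time simple symmetric
random walks (the noncolliding RW) is the Doob transform by the Vandermonde
determinant \cite{KOR}. Using Katori's determinantal martingales \cite{Kat14},
Esaki \cite{Esa14} showed that it is determinantal for every finite initial
set. He also treated the infinite configurations $a\Z$, $a=2,3,\dots$, and
proved their relaxation to the discrete sine process; see \cite{Kat15} for
discrete time. The finite system has since been studied with free fermions by
Zahra, Dubail and Sch\"utz \cite{ZDS26}. For related models, Gorin and Petrov
\cite{GP19} proved bulk universality for $N\to\infty$ noncolliding Bernoulli
walks, and Borodin and Gorin \cite{BG13} built an infinite Markov system from
the $q$-Vandermonde determinant. The aim of this paper is to remove every
restriction on the initial set from Esaki's theorem, and to characterize the
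infinite system by its generator.

Let $\fM=\{0,1\}^{\Z}$ with the product topology. We regard $\xi\in\fM$ also as
a subset of $\Z$, and as the function on $\R$ that equals $\xi(v)$ on
$(v-\frac12,v+\frac12]$. A \emph{state} is a point $\omega=(\xi,\gamma)$ of
$\fX=\fM\times\R$. For $R\ge1$ and $v\in\Z$ put
\[
g_R(v)=\int_{v-1/2}^{v+1/2}\frac{r\,dr}{R^2+r^2},\qquad g=g_1 .
\]
The function $g_R$ is odd, and $g_R(v)=1/v+O(R^2|v|^{-3})$. Define
\begin{equation}\label{E}
E_\omega(z)=e^{\gamma z}z^{\xi(0)}\prod_{v\in\xi\setminus\{0\}}
\Big(1-\frac zv\Big)e^{g(v)z},\qquad
\Phi_\omega(u,w)=\frac{E_\omega(w)}{(w-u)E_\omega'(u)}\quad(u\in\xi),
\end{equation}
with $\Phi_\omega(u,u)=1$ for $u\in\xi$, and $\Phi_\omega(u,\cdot)=0$ for
$u\in\Z\setminus\xi$. We call $\omega$ a \emph{finite state} if $\xi$ is finite
and $\gamma=-\sum_{v\in\xi}g(v)$. In this case the $\Phi_\omega(u,\cdot)$ are
the Lagrange polynomials of $\xi$, and in the noncolliding RW a particle jumps
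from $u$ to $u\pm1$ at rate $\frac12\Phi_\omega(u,u\pm1)$. We use the same
rates for all states. Put
\begin{equation}\label{T}
\kappa_\pm(\omega)=\exp\Big\{\pm\gamma-\int_\R\frac{|r|}{1+r^2}
\big|\xi(r)-\one(\pm r>0)\big|\,dr\Big\},\qquad
T(\omega)=\frac{2}{\kappa_++\kappa_-}\in(0,\infty].
\end{equation}
Thus $T(\omega)=\infty$ unless $\sum_{v\in\xi\triangle A}(1+|v|)^{-1}<\infty$
for $A=\N$ or $A=-\N$.

We show that the generator of the noncolliding RW extends continuously from the
finite states to $\fX$. Our main result, Theorem \ref{main}, says that for
\emph{every} $\omega\in\fX$ its martingale problem has a solution, which
explodes exactly at time $T(\omega)$ and is unique in law before that time. On
$[0,T(\omega))$ the solution is Markov, and it is determinantal with the kernel
\begin{equation}\label{K}
\begin{split}
\K_\omega(s,x;t,y)&=G_\omega(s,x;t,y)-\one(s>t)I_{|x-y|}(s-t),\\
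G_\omega(s,x;t,y)&=\sum_{u,w\in\Z}I_{|x-u|}(s)\,\Phi_\omega(u,w)\,I_{|y-w|}(-t),
\end{split}
\end{equation}
where $I_n$ is the modified Bessel function. Finite states and the states
$(a\Z,0)$ give the two kernels of \cite{Esa14}.

Theorem \ref{limit} shows that convergence of the initial states implies
convergence in path space before time $T(\omega)$. For finite systems the
converse also holds, provided that the limiting configuration is not
$\emptyset$, $\Z$ or a half-line. So the parameter $\gamma$ cannot be omitted.
Theorem \ref{relax} extends Esaki's relaxation theorem from $a\Z$ to all
configurations that have a density $\rho\in(0,1)$ on both half-lines. No
symmetry and no rate of convergence of the density is assumed. The statement
for several times needs in addition that the field $H_R$ defined in (\ref{H})
has a finite limit.

The use of entire functions comes from \cite{KT10}, and the enlargement of the
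state space follows \cite{AL26a}. Here $E_\omega$ has no Gaussian factor, and
whether explosion occurs depends on the configuration alone. Lemma
\ref{sumrule} is an instance of the correspondence between diagrams and
transition measures studied by Kerov \cite{Ker93}. Uniqueness by duality is a
classical method \cite[Section 4.4]{EK}; it was applied to other evolutions of
entire functions in \cite{AL26b}.

Section 2 treats the jump rates and the generator. Section 3 constructs
solutions and finds their lifetime. Section 4 produces determinantal
martingales for the interacting system, and Section 5 contains the three
theorems. Throughout, $C$ and $c$ denote positive constants whose values may
change.

\section{States and jump rates}

\subsection{A sum rule}

From (\ref{E}) we have
\begin{equation}\label{Phi}
\Phi_\omega(u,w)=\xi(u)\,e^{(\gamma+g(u))(w-u)}
\prod_{v\in\xi\setminus\{u\}}\frac{w-v}{u-v}\,e^{g(v)(w-u)} .
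\end{equation}
For fixed $u,w$, the logarithm of the $v$-th factor is
$(u^2-w^2)/(2v^2)+O(|v|^{-3})$. Hence $\Phi_\omega(u,w)$ is continuous in
$\omega$, and so is $E_\omega(z)$ for the same reason. The \emph{field at
scale} $R\ge1$ is the continuous function
\begin{equation}\label{H}
H_R(\omega)=\gamma+\sum_{v\in\xi}\big(g(v)-g_R(v)\big)
=\gamma+\int_\R\Big(\frac r{1+r^2}-\frac r{R^2+r^2}\Big)\xi(r)\,dr .
\end{equation}
The bracket in the integral is odd and has integral $\log R$ over $(0,\infty)$.
Therefore
\begin{equation}\label{Hpm}
\pm H_R-\log R=\pm\gamma-\int_\R\Big(\frac{|r|}{1+r^2}-\frac{|r|}{R^2+r^2}\Big)
\big|\xi(r)-\one(\pm r>0)\big|\,dr ,
\end{equation}
and $e^{\pm H_R}/R$ decreases to $\kappa_\pm$ as $R\uparrow\infty$. By
(\ref{T}), $\kappa_+\kappa_-=0$. With $\kappa=\kappa_++\kappa_-$ we obtain
\begin{equation}\label{mono}
\frac{e^{|H_R|}}R\downarrow\kappa,\qquad
\Theta_R:=\frac R{\cosh H_R}\to T,\qquad
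|H_R-H_{R'}|\le|\log(R/R')| .
\end{equation}
In particular $T$ is lower semicontinuous, and $T\ge2e^{-|\gamma|}$ because
$H_1=\gamma$.

We label the bonds of $\Z$ by $b\in\Z+\frac12$, and put
\[
\chi_b=\xi(b-\tfrac12)-\xi(b+\tfrac12),\qquad
c_b(\omega)=\tfrac12\Phi_\omega(b-\tfrac12,b+\tfrac12)
+\tfrac12\Phi_\omega(b+\tfrac12,b-\tfrac12).
\]
So $\chi_b$ is the direction of the possible jump across $b$, and $c_b$ is its
rate. By (\ref{Phi}), $c_b>0$ if $\chi_b\ne0$, and $c_b=0$ otherwise.

\begin{lemma}\label{sumrule}
Let $F(z)=E_\omega(z+\frac12)/E_\omega(z-\frac12)$. For $R\ge1$,
\begin{equation}\label{sr1}
\kappa_\pm+\sum_{b:\,\chi_b=\pm1}\frac{2c_b}{R^2+b^2}
=\mp\frac1R\im\big(F(iR)^{\pm1}\big).
\end{equation}
Consequently
\begin{equation}\label{sr2}
\frac\kappa2+\sum_b\frac{c_b}{R^2+b^2}\le\frac1{\Theta_R}.
\end{equation}
\end{lemma}

\begin{proof}
For $\im z>0$,
\[
F(z)=\exp\Big\{\gamma+\int_\R\Big(\frac1{z-r}+\frac r{1+r^2}\Big)\xi(r)\,dr\Big\}.
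\]
Thus $|F(iR)|=e^{H_R}$, and the exponent has imaginary part in $[-\pi,0]$. Each
of the functions $f=-F$ and $f=1/F$ is therefore meromorphic, real on $\R$, and
has nonnegative imaginary part in the upper half-plane. Its Nevanlinna
representation gives
\[
\frac{\im f(iR)}R=\lim_{y\to\infty}\frac{|f(iy)|}y
-\sum_{\text{poles }b}\frac{\operatorname{Res}_bf}{R^2+b^2}.
\]
The limit is $\kappa_+$ for $-F$ and $\kappa_-$ for $1/F$. The poles are the
bonds with $\chi_b=1$ and $\chi_b=-1$, respectively, and the residues are
$-2c_b$ by (\ref{E}). This is (\ref{sr1}). Adding the two identities gives
(\ref{sr2}).
\end{proof}

\subsection{The generator}

Let $\delta_R(b)=g_R(b-\frac12)-g_R(b+\frac12)$. Then $b^2\delta_R(b)\to1$ as
$|b|\to\infty$, and
\begin{equation}\label{delta}
|\delta_R(b)|\le\sup_{|r-b|\le1}\frac1{R^2+r^2}
\le\min\Big\{\frac1{R^2},\frac{e^{1/R}}{R^2+b^2}\Big\}.
\end{equation}
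Let $\xi^b$ be $\xi$ with the values at $b\pm\frac12$ exchanged, and
$\omega^b=(\xi^b,\gamma+\chi_b\delta_1(b))$. This map preserves the finite
states, and $H_R(\omega^b)=H_R(\omega)+\chi_b\delta_R(b)$. We define
\begin{equation}\label{gen}
\cL f(\omega)=\sum_bc_b(\omega)\big[f(\omega^b)-f(\omega)\big]
+\frac{\kappa_+(\omega)-\kappa_-(\omega)}2\,\partial_\gamma f(\omega).
\end{equation}
The last term vanishes when $T(\omega)=\infty$. On finite states, $\cL$ is the
generator of the noncolliding RW.

Let $\cD_0$ consist of the functions that depend on $\xi$ through finitely many
coordinates and are $C^1$ with compact support in $\gamma$. Let
$\cD\supset\cD_0$ consist of the continuous $f$ with continuous
$\partial_\gamma f$ such that, with $\gamma$ held fixed, changing $\xi(v)$
changes $f$ by $O(v^{-2})$ and replacing $\xi$ by $\xi^b$ changes $f$ by
$o(b^{-2})$. Both estimates are required uniformly on compact subsets of $\fX$.
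The class $\cD$ contains $H_R$ and, by (\ref{Phi}), all $\Phi_\omega(u,w)$,
$u,w\in\Z$. A $C^1$ function of finitely many members of $\cD$ belongs to $\cD$.

\begin{lemma}\label{cont}
The finite states are dense in $\fX$. For $f\in\cD$ the function $\cL f$ is
continuous, and it has compact support if $f\in\cD_0$.
\end{lemma}

\begin{proof}
Given $(\xi,\gamma)$ and $n$, add to $\xi\cap[-n,n]$ a block
$\{n+1,\dots,m\}$ or $\{-m,\dots,-n-1\}$. Since $\sum_{v>n}g(v)=\infty$, the
block can be chosen so that the parameter of the resulting finite state is
within $\sup_{v>n}g(v)$ of $\gamma$. This proves density.

By (\ref{sr1}) with $R=1$,
\[
\cL f=\sum_bc_b\Big[f(\omega^b)-f(\omega)-\frac{\chi_b\,\partial_\gamma f}{1+b^2}\Big]
-\frac12\im\Big(F(i)+\frac1{F(i)}\Big)\partial_\gamma f .
\]
The square bracket is $o(b^{-2})$ uniformly on compact sets, and
$\sum_bc_b/(1+b^2)\le\cosh\gamma$. So the series converges locally uniformly,
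and $\cL f$ is continuous. The last assertion follows from
$|\delta_1(b)|\le1$.
\end{proof}

Thus (\ref{gen}) is the only continuous extension of the finite generator. Its
drift term accounts for the jumps of particles that have been sent to infinity.

\section{Martingale problem and lifetime}

\subsection{Construction}

Let $\overline\fX$ be the one-point compactification of $\fX$. At the added
point we put $|\gamma|=\infty$, and $f=\cL f=0$ for $f\in\cD_0$.

\begin{defi}
A solution started at $\omega\in\fX$ is a c\`adl\`ag process
$\omega_t=(\Xi(t),\gamma(t))$ in $\overline\fX$ with $\omega_0=\omega$, such
that $f(\omega_t)-\int_0^t\cL f(\omega_s)ds$ is a martingale for each
$f\in\cD_0$. Its lifetime is $\zeta=\lim_{k\to\infty}\zeta_k$, where
$\zeta_k=\inf\{t:|\gamma(t)|>k\}$.
\end{defi}

We write $\Xi(t,x)$ for the occupation number of $x$, and $\cF_t$ for the usual
augmentation of the natural filtration. We use the following standard fact
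\cite[Theorems 3.9.1, 3.9.4, 4.3.12 and Lemma 4.5.1]{EK}. Let $S$ be a compact
metric space and $A$ a linear map from a dense subalgebra of $C(S)$ into
$C(S)$. Then the laws of the c\`adl\`ag solutions of the martingale problem for
$A$ form a weakly compact set of measures on the Skorokhod space
$D([0,\infty),S)$, and no solution has a fixed time of discontinuity.

By Lemma \ref{cont} this applies to $S=\overline\fX$ and the algebra
$\cD_0+\R$. The noncolliding RW with $N$ particles has total jump rate $N$, and
it is a solution started at a finite state. Since finite states are dense, we
obtain the following.

\begin{prop}\label{exist}
There is a solution started at each $\omega\in\fX$. If $\omega^{(n)}\to\omega$,
then any solutions started at $\omega^{(n)}$ form a tight sequence, and every
limit point is a solution started at $\omega$.
\end{prop}

Until the end of Section 4, $(\omega_t)$ is an arbitrary solution started at
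$\omega=(\xi,\gamma)$, and $T=T(\omega)$.

\begin{lemma}\label{local}
Let $k>|\gamma|$. Then $|\gamma(t\wedge\zeta_k)|\le k+1$ almost surely, and
$f(\omega_{t\wedge\zeta_k})-\int_0^{t\wedge\zeta_k}\cL f(\omega_s)ds$ is a
martingale for each $f\in\cD$.
\end{lemma}

\begin{proof}
Take $\psi\in C_c^1(\R)$ with $0\le\psi\le1$ and $\{\psi=1\}=[-k-1,k+1]$,
regarded as a function of $\gamma$. Since $\cL\psi=0$ on $\{|\gamma|\le k\}$,
we have $\EE[\psi(\gamma(t\wedge\zeta_k))]=1$. This is the first claim.

Let $f_n(\xi,\gamma)=\psi(\gamma)f(\xi\cap[-n,n],\gamma)\in\cD_0$. On
$\{|\gamma|\le k+1\}$ we have $f_n\to f$ and
$\partial_\gamma f_n\to\partial_\gamma f$ uniformly. On $\{|\gamma|\le k\}$,
the definition of $\cD$ gives $|f_n(\omega^b)-f_n(\omega)|\le C/(1+b^2)$ with
$C$ independent of $n$. By (\ref{sr2}), $\cL f_n\to\cL f$ pointwise and
boundedly on this set. So the martingale property passes to the limit.
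\end{proof}

\subsection{Lifetime}

\begin{lemma}\label{apriori}
Let $0<t<S<T$. There is $c>0$ such that, for all large $R$,
\[
\PP\big[\,\zeta>t\ \text{ and }\ \Theta_R(\omega_s)\ge S-s\ \text{ for all }s\le t\,\big]
\ge1-e^{-cR^{3/2}} .
\]
\end{lemma}

\begin{proof}
Fix $S'\in(S,T)$ and a $C^1$ function $m$ with $0\le m'\le1$, such that
$m(\theta)=\theta$ for $\theta\le S'$ and $m$ is constant on $[S'+1,\infty)$.
Put $\beta=R^{3/2}$ and $f=\exp\{-\beta m(\Theta_R)\}\in\cD$.

As a function of $H_R$, the quantity $m(\Theta_R)$ has derivative at most
$\min\{\Theta_R,S'+1\}$ in absolute value. When $H_R$ varies by at most
$R^{-2}$, both $\Theta_R$ and $f$ therefore change by a factor
$1+O(R^{-1/2})$, uniformly on $\fX$. By (\ref{delta}) there is a constant
$v=1+O(R^{-1/2})$, $v\ge1$, such that at every state
\[
|f(\omega^b)-f(\omega)|\le\frac{v\beta f\,\Theta_R}{R^2+b^2},\qquad
|\partial_\gamma f|\le\beta f\,\Theta_R .
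\]
Now (\ref{sr2}) gives $\cL f\le v\beta f$. Hence $e^{-v\beta s}f(\omega_s)$,
stopped at $\zeta_k$, is a supermartingale. Its initial value is at most
$e^{-\beta S'}$ for large $R$, by (\ref{mono}). If $\Theta_R(\omega_s)<S-s$ and
$s\le t$, its value at time $s$ exceeds $e^{-\beta(S+(v-1)t)}$. The maximal
inequality and the limit $k\to\infty$ give
\[
\PP\big[\Theta_R(\omega_s)<S-s\text{ for some }s\le t,\ s<\zeta\big]
\le e^{-\beta(S'-S-(v-1)t)} .
\]
Outside this event,
$|\gamma(s)|\le|H_R(\omega_s)|+\log R\le\log(2R^2/(S-t))$ for $s\le t$,
$s<\zeta$. If $\zeta_k$ is finite, then $|\gamma(\zeta_k)|\ge k$, and
$\zeta_k<\zeta$ by Lemma \ref{local} and right continuity. So $\zeta_k>t$ for
large $k$.
\end{proof}

\begin{prop}\label{life}
Almost surely $\zeta=T$, and for all $t<T$ we have $T(\omega_t)=T-t$ and
\begin{equation}\label{cons}
\lim_{\N\ni R\to\infty}\big[H_R(\omega_t)-H_R(\omega)\big]=
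\begin{cases}
0,&T=\infty,\\
\pm\log\dfrac T{T-t},&\kappa_\pm(\omega)>0 .
\end{cases}
\end{equation}
If $T<\infty$, then $|\gamma(t)|\to\infty$ as $t\uparrow T$.
\end{prop}

\begin{proof}
Lemma \ref{apriori} gives $\zeta\ge T$. Let
\[
N_R(t)=H_R(\omega_t)-H_R(\omega)-\int_0^t\cL H_R(\omega_s)\,ds .
\]
Lemma \ref{local} for $H_R$ and $H_R^2$, together with (\ref{sr2}) and
(\ref{delta}), yields
\[
\EE\big[N_R(t\wedge\zeta_k)^2\big]
=\EE\int_0^{t\wedge\zeta_k}\sum_bc_b(\omega_s)\delta_R(b)^2\,ds
\le\frac{e\,t\cosh k}{R^2}.
\]
This is summable over $R\in\N$. By Doob's inequality, almost surely
$N_R(t)\to0$ for all $t<\zeta$. The same two bounds show that
\[
\cL H_R=\frac{\kappa_+-\kappa_-}2+\sum_bc_b\chi_b\delta_R(b)
\longrightarrow\frac{\kappa_+-\kappa_-}2
\]
pointwise, and boundedly on compact sets. So the limit in (\ref{cons}) equals
$\frac12\int_0^t(\kappa_+-\kappa_-)(\omega_s)ds$. Since
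$\kappa_\pm=\lim e^{\pm H_R}/R$, we get
\[
\kappa_\pm(\omega_t)=\kappa_\pm(\omega)
\exp\Big\{\pm\frac12\int_0^t(\kappa_+-\kappa_-)(\omega_s)\,ds\Big\},\qquad t<\zeta .
\]
If $\kappa_+$ or $\kappa_-$ vanishes initially, it remains zero. If one of them
is positive, it solves $\kappa'=\kappa^2/2$. This proves $T(\omega_t)=T-t$ and
(\ref{cons}) for $t<\zeta$. Finally, $T(\omega_t)\ge2e^{-|\gamma(t)|}>0$ gives
$\zeta\le T$ and the last claim.
\end{proof}

\section{Duality and determinantal martingales}

\subsection{Duality}

Let $L\varphi(x)=\frac12[\varphi(x+1)+\varphi(x-1)]$. A subscript indicates the
variable on which $L$ acts. For $\bd u,\bd w\in\Z^n$ put
\[
D_{\bd u,\bd w}(\omega)=\det_{1\le j,k\le n}\big[\Phi_\omega(u_j,w_k)\big],\qquad
\cA=\sum_{j=1}^n(L_{u_j}-L_{w_j}).
\]
For finite states, the next lemma is an infinitesimal form of the free-fermion
evolution used in \cite{ZDS26}.

\begin{lemma}\label{dual}
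The identity $\cL D_{\bd u,\bd w}=\cA D_{\bd u,\bd w}$ holds on all of $\fX$.
\end{lemma}

\begin{proof}
Since $D_{\bd u,\bd w}\in\cD$, both sides are continuous. By Lemma \ref{cont}
it suffices to consider a finite state with $\xi=\{x_1,\dots,x_N\}$.

Let $h(\bd x)=\prod_{j<k}(x_k-x_j)$ and $\mathbf L=\sum_jL_{x_j}$. Harmonicity
of $h$ \cite{KOR} means that $\mathbf Lh=Nh$. For a function $f$ of
$N$-particle finite states we have $\cL f=h^{-1}(\mathbf L-N)(hf)$, where $hf$
is regarded as an antisymmetric function on $\Z^N$.

Let $B$ be a $\Z\times\Z$ matrix with finitely many nonzero entries, and put
$f_B=h^{-1}(1+B)^{\otimes N}h$. Lagrange interpolation gives
$h(\bd z)/h(\bd x)=\det[\Phi_\omega(x_k,z_j)]$. Hence
\begin{align}
f_B&=\det_{1\le j,k\le N}\Big[\delta_{jk}+\sum_wB(x_j,w)\Phi_\omega(x_k,w)\Big]\notag\\
&=\sum_{n\ge0}\frac1{n!}\sum_{\bd u,\bd w\in\Z^n}D_{\bd u,\bd w}
\prod_{j=1}^nB(u_j,w_j),\label{fB}
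\end{align}
where the sums are finite. On the other hand,
\[
\cL f_B=h^{-1}\big[\mathbf L,(1+B)^{\otimes N}\big]h
=\frac d{d\theta}f_{B+\theta[L,B]}\Big|_{\theta=0},
\]
and $[L,B](u,w)=(L_u-L_w)B(u,w)$. Insert (\ref{fB}), sum by parts, and take the
terms of degree $n$ in $B$. We find
\[
\sum_{\bd u,\bd w}\big(\cL D_{\bd u,\bd w}-\cA D_{\bd u,\bd w}\big)
\prod_{j=1}^nB(u_j,w_j)=0
\]
for every $B$. The bracket is symmetric under permutations of the pairs
$(u_j,w_j)$, so it vanishes.
\end{proof}

\subsection{Growth estimates}

The Bessel functions satisfy
\begin{equation}\label{Ibound}
|I_n(t)|\le e^{t^2/4}\,\frac{(|t|/2)^n}{n!},
\end{equation}
while $\Phi_\omega$ may grow factorially. To reach the time $T$ we need the
exact exponential rate in this growth. For $x\in\Z$ put
$\langle x\rangle=\max\{|x|,1\}$ and
\[
W_\omega(x)=\gamma x+\sum_{v\in\xi}
\Big(\log\frac{\langle x-v\rangle}{\langle v\rangle}+g(v)x\Big).
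\]
Then $W_\omega(0)=0$, and (\ref{Phi}) gives
\begin{equation}\label{PhiW}
|\Phi_\omega(u,w)|\le e^{W_\omega(w)-W_\omega(u)},\qquad u,w\in\Z .
\end{equation}

\begin{lemma}\label{growth}
The following hold for all states, with constants independent of the state.
\begin{enumerate}
\item[{\rm(a)}] There is $C_0>0$ such that $|W(x)|\le|x|(|H_{|x|}|+C_0)$ for
$x\ne0$.
\item[{\rm(b)}] For each $\ve>0$ there are $\eta>0$ and $x_0$ such that
$|W(x)|\le|x|(|H_{|x|}|-1+\ve)$ whenever $|x|\ge x_0$, $\kappa|x|\ge e$ and
$e^{|H_{|x|}|}\le e^\eta\kappa|x|$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $W(x)=xH_{|x|}+\sum_{v\in\xi}p_x(v)$, where
$p_x(v)=\log(\langle x-v\rangle/\langle v\rangle)+xg_{|x|}(v)$. Let $v$ be the
integer nearest to $xr$. As $|x|\to\infty$, $p_x(v)$ converges for $r\ne0,1$ to
\[
p(r)=\log|1-1/r|+\frac r{1+r^2}.
\]
It is bounded in absolute value by $Cr^{-2}$ for $|r|\ge4$, and by
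$C+|\log|r||+|\log|1-r||$ for $|r|\le4$. So the convergence holds in
$L^1(dr)$, and
\begin{equation}\label{Wasy}
\frac{W(x)}{|x|}=\sgn(x)H_{|x|}+\int_\R p(r)\xi(xr)\,dr+o(1).
\end{equation}
The error is uniform in the state and bounded for $x\neq0$. This proves (a).

For (b), suppose $\kappa=\kappa_+$; the other case is its mirror image. Then
$H_{|x|}\ge\log(\kappa|x|)\ge1$. By (\ref{T}) and (\ref{Hpm}),
\[
\int_\R\frac{|r|}{1+r^2}\big|\xi(xr)-\one(xr>0)\big|\,dr
=H_{|x|}-\log(\kappa|x|)\le\eta .
\]
The finite measure $|p(r)|dr$ is absolutely continuous with respect to
$|r|(1+r^2)^{-1}dr$. For small $\eta$, the integral in (\ref{Wasy}) is
therefore within $\ve/2$ of $\int_{xr>0}p(r)dr$. Direct integration gives
$\int_0^\infty p=-1$ and $\int_{-\infty}^0p=1$. Hence $W(x)/|x|$ is within
$\ve$ of $\sgn(x)(H_{|x|}-1)$ for large $|x|$.
\end{proof}

\begin{lemma}\label{moment}
Let $0<t<S<T$. There is a random variable $Z$ with finite moments of all orders
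such that
\begin{equation}\label{Z}
|\Phi_{\omega_s}(u,w)|\le Z^2\,|u|!\,|w|!\,\Big(\frac2{S-s}\Big)^{|u|+|w|},
\qquad s\le t,\quad u,w\in\Z .
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{PhiW}), the bound (\ref{Z}) holds with
\[
Z=\sup_{s\le t}\ \sup_{x\in\Z}\ \frac{e^{|W_{\omega_s}(x)|}}{|x|!}
\Big(\frac{S-s}2\Big)^{|x|}.
\]
If $T=\infty$, put $\ve=C_0+1$ and $S_1=e^\ve S$. If $T<\infty$, choose
$\ve>0$ with $e^\ve S<T$, take $\eta$ from Lemma \ref{growth}(b), and choose
$S_1\in[e^\ve S,T)$ with $T-t\le e^\eta(S_1-t)$.

Let $R$ be large, and consider the event of Lemma \ref{apriori} with $S_1$ in
place of $S$. On this event, (\ref{mono}) gives
\[
\frac{e^{|H_{|x|}(\omega_s)|}}{|x|}\le\frac{e^{|H_R(\omega_s)|}}R\le\frac2{S_1-s},
\qquad|x|\ge R,\quad s\le t .
\]
If $T=\infty$ we apply Lemma \ref{growth}(a). If $T<\infty$, then
$\kappa(\omega_s)=2/(T-s)$ by Proposition \ref{life}, and Lemma
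\ref{growth}(b) applies. In both cases
\[
e^{|W_{\omega_s}(x)|}\le\Big(\frac{|x|}e\cdot\frac{2e^\ve}{S_1-s}\Big)^{|x|}
\le|x|!\,\Big(\frac2{S-s}\Big)^{|x|},\qquad|x|\ge R .
\]
For $0<|x|<R$ we have $|H_{|x|}(\omega_s)|\le2\log R+C$ by (\ref{mono}), so
$|W_{\omega_s}(x)|\le CR\log R$. We conclude that
$\PP[Z>e^{CR\log R}]\le e^{-cR^{3/2}}$ for all large $R$. Hence all moments of
$Z$ are finite.
\end{proof}

\subsection{Determinantal martingales}

The martingales in \cite{Kat14,Esa14} are functions of independent particles.
Those below are functions of the interacting system.

\begin{prop}\label{mart}
The series $G_\omega(s,x;t,y)$ converges absolutely for $s,t\in[0,T)$. Let
$r_0\ge0$, $s_j,t_j\in[r_0,T)$ and $x_j,y_j\in\Z$ for $1\le j\le n$. Then
\[
\det_{1\le j,k\le n}\big[G_{\omega_r}(s_j-r,x_j;t_k-r,y_k)\big],
\qquad0\le r\le r_0,
\]
is an $\cF_r$-martingale.
\end{prop}

\begin{proof}
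Choose $0<t_*<S<T$ such that $t_*$ is at least as large as all the times
involved, and take $Z$ from Lemma \ref{moment} with $t=t_*$. Since
$(t_*-r)/(S-r)\le t_*/S$, the bound (\ref{Ibound}) gives, for fixed $x$,
\begin{equation}\label{geo}
|I_{|x-u|}(a)|\,|u|!\,\Big(\frac2{S-r}\Big)^{|u|}
\le C(1+|u|)^{|x|}\Big(\frac{t_*}S\Big)^{|u|},
\qquad 0\le r\le t_*,\ |a|\le t_*-r .
\end{equation}
With (\ref{Z}), this proves the absolute convergence of all the series. The
determinant equals $\sum_{\bd u,\bd w}q_r(\bd u,\bd w)D_{\bd u,\bd w}(\omega_r)$,
where
\[
q_r(\bd u,\bd w)=\prod_{j=1}^nI_{|x_j-u_j|}(s_j-r)\,I_{|y_j-w_j|}(r-t_j).
\]
The relation $2I_{|n|}'=I_{|n-1|}+I_{|n+1|}$ gives $\partial_rq_r=-\cA q_r$.

By Lemmas \ref{local} and \ref{dual} and Proposition \ref{life},
$D_{\bd u,\bd w}(\omega_r)-\int_0^r\cA D_{\bd u,\bd w}(\omega_s)ds$ is a local
martingale on $[0,r_0]$. By (\ref{Z}) it is a martingale. So, for each
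$(\bd u,\bd w)$,
\[
q_rD(\omega_r)-\int_0^r\big[q_s\,\cA D(\omega_s)-D(\omega_s)\,\cA q_s\big]ds
\]
is a martingale. By (\ref{Z}) and (\ref{geo}), each of the three products here
is bounded by $CZ^{2n}\theta^{\sum_j(|u_j|+|w_j|)}$ for some $\theta<1$. We may
therefore sum over $(\bd u,\bd w)$. The integrands sum to zero because $\cA$ is
symmetric.
\end{proof}

\section{Determinantal process}

\subsection{Correlation kernel}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\xi$ be any subset of $\Z$, let $\gamma\in\R$, and put
$\omega=(\xi,\gamma)$.
\begin{enumerate}
\item[{\rm(i)}] A solution started at $\omega$ exists. Every solution has
lifetime $T(\omega)$ almost surely, and all solutions have the same law
$\PP_\omega$ on the time interval $[0,T(\omega))$.
\item[{\rm(ii)}] For distinct points $(t_j,x_j)\in[0,T(\omega))\times\Z$,
\[
\PP_\omega\big[x_j\in\Xi(t_j),\ 1\le j\le n\big]
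=\det_{1\le j,k\le n}\big[\K_\omega(t_j,x_j;t_k,x_k)\big],
\]
where $\K_\omega$ is given by the absolutely convergent series (\ref{K}).
\item[{\rm(iii)}] For $r<T(\omega)$ we have $T(\omega_r)=T(\omega)-r$, and the
conditional law of $(\omega_{r+t})_{0\le t<T(\omega)-r}$ given $\cF_r$ is
$\PP_{\omega_r}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Existence and the statements on the lifetime are Propositions \ref{exist} and
\ref{life}. Take any solution, and order the points so that
$t_1\le\dots\le t_n$. For $r\le t_m$ put
\[
\cM_m(r)=\det_{m\le j,k\le n}\big[\K_{\omega_r}(t_j-r,x_j;t_k-r,x_k)\big],
\qquad\cM_{n+1}\equiv1 .
\]
The second term of $\K$ does not depend on $r$ or on the state. So $\cM_m$ is a
linear combination, with constant coefficients, of $1$ and the determinants in
Proposition \ref{mart}. It is therefore a martingale on $[0,t_m]$.

We evaluate it at $r=t_m$. If $x_m\notin\Xi(t_m)$, then
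$\Phi_{\omega_r}(x_m,\cdot)=0$ and the first row vanishes. If
$x_m\in\Xi(t_m)$, then $\Phi_{\omega_r}(u,x_m)=\delta_{u,x_m}$, and
\[
\K_{\omega_r}(s,x;0,x_m)=I_{|x-x_m|}(s)-\one(s>0)I_{|x-x_m|}(s)=\one(s=0,\ x=x_m).
\]
The first column is then the first unit vector. In both cases
$\cM_m(t_m)=\Xi(t_m,x_m)\cM_{m+1}(t_m)$. Backward induction on $m$ gives
\begin{equation}\label{condi}
\EE\Big[\prod_{j=1}^n\Xi(t_j,x_j)\,\Big|\,\cF_r\Big]=\cM_1(r),\qquad r\le t_1 .
\end{equation}
The case $r=0$ is (ii), and it determines the law of $\Xi(\cdot)$ on
$[0,T(\omega))$. Furthermore,
\[
H_R(\omega_t)-H_R(\omega)=\gamma(t)-\gamma
+\sum_v\big(g(v)-g_R(v)\big)\big(\Xi(t,v)-\xi(v)\big).
\]
So (\ref{cons}) expresses $\gamma(t)$ as a measurable function of
$(\omega,t,\Xi(t))$ that does not depend on the solution. This proves
uniqueness. Subtracting (\ref{cons}) at the times $r+t$ and $r$ shows that
$\gamma(r+t)$ is the same function of $(\omega_r,t,\Xi(r+t))$. Together with
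(\ref{condi}), this proves (iii).
\end{proof}

\begin{remark}
Let $\xi=\{-1,-2,\dots\}$. Then $T=\sqrt5\,e^\gamma$ and
$E_\omega(z)=(T/2)^z/\Gamma(1+z)$. The formula for alternating partial sums of
binomial coefficients gives
\[
\Phi_\omega(u,w)=\sum_{k\ge1}\frac{(-T/2)^{-u-k}}{(-u-k)!}\,
\frac{(T/2)^{w+k}}{(w+k)!},
\]
with $1/n!=0$ for $n<0$. The generating function of the Bessel functions $J_n$
then yields, for $0<t<T$,
\[
\K_\omega(t,x;t,y)=\Big(\frac{T-t}t\Big)^{(y-x)/2}
\sum_{k\ge1}J_{x+k}(2\sqrt\alpha)J_{y+k}(2\sqrt\alpha),\qquad
\alpha=\frac{t(T-t)}4 .
\]
So $\Xi(t)$ has the Poissonized Plancherel distribution with parameter $\alpha$
\cite{BOO00,Joh01}, as do the sections of the multilayer polynuclear growth
droplet \cite{PS02}. Esaki \cite[Remark 1]{Esa14} noticed a resemblance between
his kernel and this one with the negative parameter $\alpha=-t^2/4$. That value
corresponds formally to $T=0$.
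\end{remark}

\subsection{Limits of finite particle systems}

\begin{theorem}\label{limit}
\begin{enumerate}
\item[{\rm(i)}] If $\omega^{(n)}\to\omega$ in $\fX$ and $0<t<T(\omega)$, then
$T(\omega^{(n)})>t$ for large $n$, and $\PP_{\omega^{(n)}}\to\PP_\omega$ weakly
on $D([0,t],\fX)$. In particular, every $\PP_\omega$ is such a limit of finite
noncolliding RWs.
\item[{\rm(ii)}] Let $(\xi_n,\gamma_n)$ be finite states with $\xi_n\to\xi$,
where $\xi$ is not $\emptyset$, $\Z$ or a half-line. If the noncolliding RWs
started at $\xi_n$ converge in law in $D([0,t],\fM)$ for some $t>0$, then
$\gamma_n$ converges to a finite limit.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The first claim is the lower semicontinuity of $T$. The convergence follows
from Proposition \ref{exist} and Theorem \ref{main}(i), since $t$ is not a
fixed time of discontinuity. The last claim follows from Lemma \ref{cont}.

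(ii) The assumption on $\xi$ means that it has bonds of both directions.
Suppose that $\gamma_n\to+\infty$ along a subsequence, and fix $b$ with
$\chi_b(\xi)=1$. By (\ref{Phi}) and compactness, $c_b\ge ce^\gamma$ on
$\{\chi_b=1\}$. For the $n$-th process, let $\sigma$ be the first time at which
$\chi_b\ne1$, and $\sigma'$ the first time at which
$|\gamma(\cdot)-\gamma_n|>1$. By (\ref{sr2}),
$\cL(\gamma-\gamma_n)^2\le Ce^{\gamma_n}$ when $|\gamma-\gamma_n|\le1$. So
$\PP[\sigma'\le t_n]\le\frac12$ for $t_n=e^{-\gamma_n}/(2C)$. For large $n$ it
follows that
\[
\PP[\sigma\le t_n]\ge\EE\int_0^{t_n\wedge\sigma}c_b(\omega_s)\,ds
\ge c\,\PP[\sigma\wedge\sigma'>t_n]\ge c\big(\tfrac12-\PP[\sigma\le t_n]\big).
\]
Thus one of the sites $b\pm\frac12$ changes before the time $t_n\to0$ with
probability bounded away from zero. This contradicts tightness. The case
$\gamma_n\to-\infty$ is excluded in the same way, with a bond of the other
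direction.

So $(\gamma_n)$ is bounded. By (i), all its limit points $\gamma$ give the same
law of $\Xi$ for small times. If the $x_j$ are distinct, then
$D_{\bd x,\bd x}=\prod_j\xi(x_j)$. Theorem \ref{main}(ii) and Lemma \ref{dual}
therefore give $\frac d{ds}\EE_\omega[f(\Xi(s))]|_{s=0}=\cL f(\omega)$ for
every $f$ that depends on finitely many coordinates of $\xi$ only. For
$f=\one(\chi_b=-1)$ the right side is $c_b(\xi,\gamma)=e^\gamma c_b(\xi,0)$,
which determines $\gamma$.
\end{proof}

\begin{remark}\label{trunc}
Suppose that $\sum_{v\in\xi,\,0<|v|\le n}1/v$ converges as $n\to\infty$. Then
the finite states of $\xi\cap[-n,n]$ converge to a state $\omega$ with
\[
H_R(\omega)=-\lim_{n\to\infty}\int_0^n\frac{1+r^2}{R^2+r^2}\cdot
\frac{r\,(\xi(r)-\xi(-r))}{1+r^2}\,dr .
\]
The first factor is monotone in $r$, and integration by parts shows that
$H_R\to0$. Hence $T(\omega)=\infty$, and the symmetric truncations converge on
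every bounded time interval. This includes $\xi=a\Z$.
\end{remark}

\subsection{Relaxation phenomenon}

Let $\mu_\rho^{\sin}$ be the determinantal point process on $\Z$ with the
kernel $\sin(\pi\rho(y-x))/(\pi(y-x))$. For $\nu\in\R$ and $0<\phi<\pi$ put
\[
\mathcal G_{\nu,\phi}(t,x)=\frac1{2\pi}\int_{-\phi}^{\phi}
e^{(\nu+i\lambda)x-t\cosh(\nu+i\lambda)}\,d\lambda .
\]

\begin{theorem}\label{relax}
Let $\omega=(\xi,\gamma)\in\fX$ satisfy
\begin{equation}\label{dens}
\lim_{R\to\infty}\frac{|\xi\cap[0,R]|}R
=\lim_{R\to\infty}\frac{|\xi\cap[-R,0]|}R=\rho\in(0,1).
\end{equation}
\begin{enumerate}
\item[{\rm(i)}] We have $T(\omega)=\infty$, and the law of $\Xi(\tau)$ under
$\PP_\omega$ converges to $\mu_\rho^{\sin}$ as $\tau\to\infty$.
\item[{\rm(ii)}] If moreover $H_R(\omega)$ has a finite limit $H_\infty$, then
$\Xi(\tau+\cdot)$ converges in finite-dimensional distributions to the
stationary determinantal process with the kernel
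\[
\mathcal G_{H_\infty,\pi\rho}(t-s,y-x)-\one(s>t)I_{|x-y|}(s-t).
\]
\end{enumerate}
\end{theorem}

For the states of Remark \ref{trunc} we have $H_\infty=0$, and the kernel in
(ii) is the equilibrium kernel of \cite{Esa14}.

The proof uses three lemmas. As in \cite{GP19,AL26a}, we expand at an exact
saddle point, since (\ref{dens}) gives no rate. Write
$z^\sharp=\re z+i|\im z|$. For $\vt=\nu-i\phi$ we then have
$\re(\vt z^\sharp)=\nu\re z+\phi|\im z|$. We measure the distance $d$ from a
saddle point by
\[
\Lambda_\ell(d)=d\log(1+d/\ell).
\]
This function increases in $d$, decreases in $\ell$, and changes by a bounded
factor when $\ell$ does. It satisfies
\begin{equation}\label{Lam}
\Lambda_\ell(d+d')\le2\Lambda_\ell(d)+2\Lambda_\ell(d'),\qquad
\tfrac12\min\{d^2/\ell,d\}\le\Lambda_\ell(d)\le d^2/\ell .
\end{equation}
Let $E=E_\omega$, and let $E^*$ be the entire function of the state of holes
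$(\Z\setminus\xi,-\gamma)$. This state has density $1-\rho$ and field $-H_R$.
Euler's product gives
\begin{equation}\label{euler}
E(z)E^*(z)=\frac{\sin\pi z}\pi .
\end{equation}
We call an entire function of one or several variables \emph{moderate} if
$\log^+|f(z)|=o(|z|\log|z|)$ as $|z|\to\infty$.

\begin{lemma}\label{saddle}
Assume (\ref{dens}). Then $T(\omega)=\infty$, and $E$ and $E^*$ are moderate.
For large $\tau$ there are $\ell\ge\tau$ with $\ell=\tau\cosh H_\ell$, and
$\vt=\nu-i\phi$, such that
\[
\nu-H_\ell\to0,\qquad\phi\to\pi\rho,\qquad\tau e^{-|\nu|}\to\infty
\qquad(\tau\to\infty),
\]
and the following holds. Put $z_c=-\tau\sinh\vt$ and $\vt^*=-\nu-i(\pi-\phi)$.
There are $\ve_\tau\to0$ such that, for all $u,w\in\CC$,
\begin{equation}\label{EE}
|E^*(u)E(w)|\le C\exp\big\{\re(\vt^*u^\sharp+\vt w^\sharp)
+\ve_\tau\Lambda_\ell(|u^\sharp-z_c|)+\ve_\tau\Lambda_\ell(|w^\sharp-z_c|)\big\}.
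\end{equation}
\end{lemma}

\begin{proof}
By (\ref{dens}), $\xi(R\,\cdot)\to\rho$ in the weak-$*$ topology of
$L^\infty(\R)$. Hence
\begin{equation}\label{slow}
R\frac{dH_R}{dR}=\int_\R\frac{2r}{(1+r^2)^2}\,\xi(Rr)\,dr\to0 .
\end{equation}
So $H_R=o(\log R)$ and $T=\infty$. For large $\tau$ we can choose $\ell$ with
$\Theta_\ell=\tau$. Then $\ell\ge\tau$ and
$\tau e^{-|H_\ell|}\ge\ell e^{-2|H_\ell|}\to\infty$.

Put $U_R(z)=R^{-1}\log|E(Rz)|-H_R\re z$. By (\ref{E}) and (\ref{H}),
\[
U_R(z)=\frac{\xi(0)\log|Rz|}R+\frac1R\sum_{v\in\xi\setminus\{0\}}
\Big(\log\Big|1-\frac{Rz}v\Big|+Rg_R(v)\re z\Big).
\]
As in the proof of Lemma \ref{growth}, the summands form step functions of
$r=v/R$ that converge in $L^1(dr)$, locally uniformly in $z\notin\R$. Thus,
locally uniformly in $\CC\setminus\R$,
\begin{equation}\label{U}
U_R(z)\to\rho\int_\R\Big(\log\Big|1-\frac zr\Big|+\frac{r\re z}{1+r^2}\Big)dr
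=\pi\rho|\im z| .
\end{equation}
Since $|E(x+iy)|$ increases with $|y|$, we also have
\begin{equation}\label{Uup}
U_R(z)\le\pi\rho|\im z|+o(1)\qquad\text{uniformly for }|z|\le1 .
\end{equation}
In particular $E$ is moderate, and so is $E^*$. The functions $U_R$ are
harmonic in the upper half-plane, so (\ref{U}) may be differentiated there:
\begin{equation}\label{der}
\frac{E'}E(Rz)-H_R\to-i\pi\rho,\qquad R\Big(\frac{E'}E\Big)'(Rz)\to0,
\end{equation}
locally uniformly.

Let $\vt$ range over the closed disc with center $H_\ell-i\pi\rho$ and radius
$\frac\pi2\min\{\rho,1-\rho\}$. Then
$-\tau\sinh\vt/\ell=-\sinh\vt/\cosh H_\ell$ stays in a fixed compact subset of
the upper half-plane. By (\ref{der}), the map
$\vt\mapsto(E'/E)(-\tau\sinh\vt)$ sends the disc into an $o(1)$-neighborhood of
its center. By Brouwer's theorem it has a fixed point, which we take as $\vt$.
Thus $(E'/E)(z_c)=\vt$, and the three stated limits hold.

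We claim that, for $\im z\ge0$ and $d=|z-z_c|$,
\begin{equation}\label{one}
\log|E(z)e^{-\vt z}|\le\log|E(z_c)e^{-\vt z_c}|+o(1)\Lambda_\ell(d),
\end{equation}
where $o(1)$ is uniform in $z$. For $d\le\frac12\im z_c$, Taylor's formula and
(\ref{der}) bound the difference of the logarithms by $o(1)d^2/\ell$, which
suffices. For $d\ge\frac12\im z_c\ge c\ell$, use (\ref{Uup}) with
$R=\max\{\ell,|z|\}$, and use $|H_R-H_\ell|\le o(1)\log(R/\ell)$, which follows
from (\ref{slow}). We get
\[
\log|E(z)e^{-\vt z}|\le o(1)(\ell+|z|)\log(2+|z|/\ell)\le o(1)\Lambda_\ell(d).
\]
Also $\log|E(z_c)e^{-\vt z_c}|=o(\ell)$ by (\ref{U}). This proves (\ref{one}).

By (\ref{euler}), the logarithmic derivative of $E^*$ at $z_c$ is
$\pi\cot\pi z_c-\vt=\vt^*+O(e^{-c\ell})$. The same proof therefore gives
(\ref{one}) for $(E^*,\vt^*)$, with an additional term $O(1)$. Finally,
\[
\big|E(z_c)E^*(z_c)e^{-(\vt+\vt^*)z_c}\big|
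=\pi^{-1}\big|e^{i\pi z_c}\sin\pi z_c\big|\le1 .
\]
Since $|E|$ and $|E^*|$ are invariant under $z\mapsto z^\sharp$, we obtain
(\ref{EE}).
\end{proof}

Next we replace the alternating sums in (\ref{K}) by integrals whose absolute
values have the correct size. In the next two lemmas $\phi$ ranges over a fixed
compact subset of $(0,\pi)$, and the constants depend only on this set.

\begin{lemma}\label{poisson}
Let $\alpha>0$ and $\vt=\nu-i\phi$, and let $\beta=\alpha e^\nu$ be
sufficiently large. There is a complex measure $m$ on $\CC$ such that
$\int f\,dm=\sum_{n\ge0}(-\alpha)^nf(n)/n!$ for all moderate $f$, and
\begin{equation}\label{mb}
e^{\re(\vt z^\sharp)}|m|(dz)\le\frac C{\sqrt\beta}
\exp\big\{-\beta\cos\phi-c\Lambda_\beta(|z^\sharp+\beta e^{-i\phi}|)\big\}\,\sigma(dz).
\end{equation}
Here $\sigma$ is a positive measure that gives mass at most $C(1+r)$ to every
disc of radius $r$.
\end{lemma}

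\begin{proof}
Consider the spiral $q(\theta)=e^{i\theta+a(\theta-\phi)}$, $0\le\theta\le\pi$,
where $a=1+O(1/\beta)$ is chosen so that $\beta e^{a(\pi-\phi)}=N-\frac12$ for
an integer $N$. The arc $z=-\beta q(\theta)$ and its complex conjugate form a
closed contour around $0,\dots,N-1$. Orient it clockwise. Let $m$ be
$\Gamma(-z)\alpha^zdz/(2\pi i)$ on this contour, plus the masses
$(-\alpha)^n/n!$ at the integers $n\ge N$. The residue theorem gives the
identity for $\int f\,dm$. Let $\sigma$ be arc length on the contour plus
counting measure on the integers $n\ge N$.

The contour meets the positive axis at a half-integer, at an angle close to
$\pi/4$. For large $\beta$ it thus stays at distance at least $1/4$ from the
poles. By Stirling's formula and the reflection formula, the density of the
left side of (\ref{mb}) at $z=-\beta q(\theta)$ is at most
\[
C\beta^{-1/2}e^{\beta\Psi(\theta)},\qquad
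\Psi(\theta)=\re\big[q(\log q-1-i\phi)\big].
\]
If $a=1$, then $\log q-i\phi=(1+i)(\theta-\phi)$ and $q'=(1+i)q$, so that
\[
\Psi(\phi)=-\cos\phi,\qquad\Psi'(\theta)=-2(\theta-\phi)\im q(\theta).
\]
For our value of $a$ it follows that
$\Psi(\theta)\le-\cos\phi-c(\theta-\phi)^2+O(1/\beta)$. Since
$|z^\sharp+\beta e^{-i\phi}|\le C\beta|\theta-\phi|$, this proves (\ref{mb}) on
the arc, and by symmetry on its conjugate.

At an atom $n=\beta r$, the left side of (\ref{mb}) is
$\beta^n/n!\le\beta^{-1/2}e^{\beta r(1-\log r)}$. The function $r(1-\log r)$
takes the value $\Psi(\pi)\le-\cos\phi-c$ at $r=e^{a(\pi-\phi)}>1$. It decreases
from there on, and is asymptotic to $-r\log r$. So it is at most
$-\cos\phi-c(1+r)\log(2+r)$ at all atoms, and (\ref{mb}) holds there too.
\end{proof}

\begin{lemma}\label{twosided}
Let $t>0$ and $\vt=\nu-i\phi$, with $te^{-|\nu|}$ sufficiently large, and put
$l=t\cosh\nu$. There is a complex measure $M_{t,\vt}$ such that
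\[
\int f(y+z)\,M_{t,\vt}(dz)=\sum_{w\in\Z}I_{|y-w|}(-t)f(w),\qquad y\in\Z,
\]
for all moderate $f$. For some constant $\ve_0>0$, the measure
\[
\widetilde M(dz)=\exp\big\{l\cos\phi+\re(\vt z^\sharp)
+\ve_0\Lambda_l(|z^\sharp+t\sinh\vt|)\big\}\,|M_{t,\vt}|(dz)
\]
satisfies
\begin{equation}\label{spread}
\widetilde M(\CC)\le C,\qquad
\sup_{z'\in\CC}\int\frac{\widetilde M(dz)}{1+|z-z'|}\le Cl^{-1/4}.
\end{equation}
\end{lemma}

\begin{proof}
Let $m_1$ and $m_2$ be the measures of Lemma \ref{poisson} with $\alpha=t/2$
and the parameters $\nu-i\phi$ and $-\nu-i\phi$. Thus $\beta_1=te^\nu/2$,
$\beta_2=te^{-\nu}/2$ and $\beta_1+\beta_2=l$. Let $M_{t,\vt}$ be the image of
$m_1\otimes m_2$ under $z=z_1-z_2$. The identity follows from the power series
of $I_n$.

Put $d_j=|z_j^\sharp+\beta_je^{-i\phi}|$ and
$\Delta=|\im z_1|+|\im z_2|-|\im z|$. Then
\[
\re(\vt z^\sharp)=\big(\nu\re z_1+\phi|\im z_1|\big)
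+\big(-\nu\re z_2+\phi|\im z_2|\big)-\phi\Delta .
\]
Also $z^\sharp=z_1^\sharp-\overline{z_2^\sharp}-i\Delta$ and
$t\sinh\vt=\beta_1e^{-i\phi}-\beta_2e^{i\phi}$. Hence
$|z^\sharp+t\sinh\vt|\le d_1+d_2+\Delta$. Moreover
$0\le\Delta\le2|\im z_1|\le2(l+d_1)$. Separating the cases $d_1\le l$ and
$d_1>l$, we get $\Lambda_l(\Delta)\le C(\Delta+\Lambda_l(d_1))$. By (\ref{Lam}),
\[
\Lambda_l(|z^\sharp+t\sinh\vt|)\le
C\big(\Lambda_{\beta_1}(d_1)+\Lambda_{\beta_2}(d_2)+\Delta\big).
\]
For small $\ve_0$, the measure $\widetilde M$ is therefore dominated by the
image of
\[
C\prod_{j=1,2}\beta_j^{-1/2}e^{-c\Lambda_{\beta_j}(d_j)}\sigma_j(dz_j).
\]
The linear growth of $\sigma_j$ and (\ref{Lam}) give
\[
\int e^{-c\Lambda_{\beta_j}(d_j)}d\sigma_j\le C\sqrt{\beta_j},\qquad
\sup_{z'}\int\frac{\sigma_j(dz_j)}{(1+|z_j-z'|)^2}\le C .
\]
The first bound in (\ref{spread}) follows. For the second, apply the
Cauchy--Schwarz inequality in a variable $z_j$ with $\beta_j\ge l/2$.
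\end{proof}

\begin{proof}[Proof of Theorem \ref{relax}]
Fix $x,y\in\Z$. In case (i) let $s=t=0$, and in case (ii) fix $s,t\in\R$. Take
$\ell$ and $\vt$ from Lemma \ref{saddle}, and define
\[
Q(u,w)=\frac{E^*(u)E(w)-\pi^{-1}e^{\nu(w-u)}\sin\big((\pi-\phi)u+\phi w\big)}{w-u}.
\]
By (\ref{euler}) the numerator vanishes for $w=u$. So $Q$ is entire in $(u,w)$,
and it is moderate. For $u\in\Z$, (\ref{euler}) gives $E^*(u)=(-1)^u/E'(u)$ if
$u\in\xi$, and $E^*(u)=0$ otherwise. Hence
\[
Q(u,w)=(-1)^u\big[\Phi_\omega(u,w)-\mathcal G_{\nu,\phi}(0,w-u)\big],
\qquad u,w\in\Z .
\]
We insert this in (\ref{K}). Using
$(-1)^uI_{|x-u|}(r)=(-1)^xI_{|x-u|}(-r)$, the identity
$\sum_{n\in\Z}I_{|n|}(r)e^{nz}=e^{r\cosh z}$, and Lemma \ref{twosided} in each
variable, we get
\begin{multline}\label{rem}
G_\omega(\tau+s,x;\tau+t,y)-\mathcal G_{\nu,\phi}(t-s,y-x)\\
=(-1)^x\iint Q(x+u,y+w)\,M_{\tau+s,\vt^*}(du)\,M_{\tau+t,\vt}(dw).
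\end{multline}
Fubini's theorem applies because $Q$ is moderate and the measures have
factorially decaying tails.

By (\ref{EE}), the numerator of $Q(u,w)$ multiplied by $e^{-\nu(w-u)}$ is
bounded by
\[
C\exp\big\{(\pi-\phi)|\im u|+\phi|\im w|
+\ve_\tau\Lambda_\ell(|u^\sharp-z_c|)+\ve_\tau\Lambda_\ell(|w^\sharp-z_c|)\big\}.
\]
By (\ref{Lam}), bounded shifts of $u$, $w$ or $z_c$ only multiply $C$ and
$\ve_\tau$ by constants. Near the diagonal we use the maximum principle in the
second variable, on a circle of radius $2$. We obtain
\begin{multline*}
|Q(x+u,y+w)|\le\frac{Ce^{\nu(y-x)}}{1+|w-u|}
\exp\big\{\re(\vt^*u^\sharp+\vt w^\sharp)\\
+C\ve_\tau\Lambda_\ell(|u^\sharp-z_c|)+C\ve_\tau\Lambda_\ell(|w^\sharp-z_c|)\big\},
\end{multline*}
with $C$ independent of $\tau$.

Note that $\sinh\vt^*=\sinh\vt$, and that either $s=t=0$ or $\nu$ is bounded.
So the centers $-(\tau+s)\sinh\vt^*$ and $-(\tau+t)\sinh\vt$ of the two
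measures are within $O(1)$ of $z_c$, and their scales $l$ are comparable to
$\ell$. Their factors $e^{-l\cos\phi}$, with $\pi-\phi$ in place of $\phi$ for
the first measure, multiply to $e^{(s-t)\cosh\nu\cos\phi}=O(1)$. Since
$\ve_\tau\to0$, the bounds (\ref{spread}) show that the right side of
(\ref{rem}) is $O(e^{\nu(y-x)}\ell^{-1/4})$.

In case (i) this gives
\[
e^{-\nu(y-x)}\K_\omega(\tau,x;\tau,y)=\frac{\sin\phi(y-x)}{\pi(y-x)}+O(\tau^{-1/4}),
\]
where $\phi\to\pi\rho$. The factor $e^{-\nu(y-x)}$ does not affect the
determinants. In case (ii) we also have $\nu\to H_\infty$, so
$\K_\omega(\tau+s,x;\tau+t,y)$ converges to the stated kernel. In both cases
the correlation functions converge by Theorem \ref{main}(ii). Since the
occupation numbers take the values $0$ and $1$, the distributions converge.
\end{proof}

\end{document}
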